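\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mJ}{\mathsf{J}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mR}{\mathsf{R}}
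\newcommand{\mS}{\mathsf{S}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\mW}{\mathsf{W}}
\newcommand{\Hc}{\widetilde{\mathsf{H}}}
\newcommand{\CV}{C_{\mathrm{V}}}
\newcommand{\UB}{\overline{C}}

\title{Sub-Channel Capacities Determine the Excess Over the Volume Bound, Within a Universal Factor, for Square Gaussian Channels With Convex Constraints on Antenna Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square, full-rank vector Gaussian channels are studied when the input is confined to a Cartesian product of convex bodies, one for each power amplifier. A known upper bound on the capacity adds a determinant term to the capacities of the sub-channels. This bound is not monotone in the noise covariance, so it can be improved by evaluating it on the best less noisy channel. We prove that the improved bound overestimates the excess of the capacity over the volume lower bound by a factor of at most $e^3+2<23$. The factor does not depend on the channel matrix, the signal-to-noise ratio (SNR), the numbers of antennas and amplifiers, or the convex bodies. For norm constraints, the excess is equivalent, up to universal constants, to a convex program with one variable per amplifier. For $n\times n$ i.i.d.\ Rayleigh fading with $K$ amplifiers feeding $d=n/K$ antennas each, the mean excess per antenna is of order $\mathrm{SNR}^{-1/2}+(d\,\mathrm{SNR})^{-1/3}$ whenever $1\le\mathrm{SNR}\le Kn^2$.
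\end{abstract}

\section{Introduction}

A power amplifier limits the peak amplitude of the signal that it feeds to its antennas. The study of capacity under this limitation goes back to Smith~\cite{Smith}. For scalar channels, McKellips~\cite{McKellips} gives a simple upper bound, which is refined and extended to balls in~\cite{TKB}. For multiple-input multiple-output (MIMO) channels with general matrices and constraint regions, upper and lower bounds are derived in~\cite{Dytso}. The sphere packing bounds of~\cite{JA,FavanoSP} apply to convex regions. They show that, for a fixed full-rank square channel, the capacity approaches the \emph{volume bound} as the signal-to-noise ratio (SNR) grows. The volume bound is the log-volume of the noiseless output region minus the noise entropy.

In~\cite{Favano}, Favano, Ferrari, Magarini, and Barletta consider several amplifiers feeding disjoint subsets of the antennas, so that the constraint region is a Cartesian product. Building on~\cite[Appendix~F]{Li}, they bound the capacity by a sum of sub-channel capacities plus a determinant term. They prove that this bound is asymptotically tight for each fixed channel, and they give a separate water-filling bound for low SNR.

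These results leave open how large the \emph{excess} of the capacity over the volume bound is at finite SNR, especially for large or badly conditioned matrices. We will see that both bounds of~\cite{Favano} can overestimate it simultaneously by an arbitrarily large factor. Already for a scalar channel with small noise deviation $\sigma$, the excess is of order $\sigma$, whereas sphere packing gives order $\sigma^{2/3}$ and the entropy power inequality gives order $\sigma^2$. Mourtada~\cite{Mourtada} characterizes the capacity itself, as a minimax redundancy, up to a universal factor. That does not determine the excess, which at high SNR is much smaller than the capacity.

\subsection*{Contributions}

Reducing the noise covariance cannot reduce the capacity, but it can reduce the sub-channel bound of~\cite{Favano}. We therefore ask: \emph{how accurate is that bound once it is minimized over all less noisy channels?} Passing to a less noisy channel in a converse is the enhancement technique of~\cite{WSS}, so we call the result the enhanced bound.

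The enhanced bound is never worse than either bound of~\cite{Favano}. Our main result is that, for square full-rank channels and convex sub-regions, it gives the excess within the factor $e^3+2$. Thus the sub-channel capacities, as functions of their own noise covariances, determine the order of the excess of the coupled channel. The proof rests on two dimension-free entropy inequalities. The first is an approximate converse to subadditivity for independent log-concave vectors in correlated Gaussian noise. The second compares optimal and uniform inputs on a convex body.

We then evaluate the order of the excess for norm constraints. For large square Rayleigh channels with one amplifier per antenna, the mean excess per antenna decays as $\mathrm{SNR}^{-1/3}$, rather than as the $\mathrm{SNR}^{-1/2}$ of a single sub-channel.

Our guarantee is multiplicative in the excess. It says little at very low SNR, where the volume bound is far below zero. We do not claim that the factor $e^3+2$ is the best possible.

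\subsection*{Paper Organization}

Sec.~\ref{S:model} introduces the model and the known bounds. Sec.~\ref{S:main} defines the enhanced bound and proves its tightness. Sec.~\ref{S:norm} treats norm constraints and Rayleigh fading, and Sec.~\ref{S:end} concludes.

\subsection*{Notation}

Vectors are bold, matrices are sans serif, $\preceq$ is the positive semidefinite order, and $h$ is differential entropy in nats. The vector $\Zv_\mD\sim\mathcal N(\mathbf 0,\mD)$ is independent of the input. A convex body is a compact convex set with nonempty interior. The unit ball of $\mathbb R^k$ has volume $\kappa_k=\pi^{k/2}/\Gamma(k/2+1)$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Channel Model}\label{S:model}

Consider the real channel
\begin{equation}
\Yv=\mH\Xv+\sigma\Zv_\mI,\qquad \Xv\in\sX=\sX_1\times\dots\times\sX_K .
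\end{equation}
The matrix $\mH\in\mathbb R^{N\times N}$ is invertible, constant, and known at both ends. Each $\sX_i\subset\mathbb R^{N_i}$ is a convex body, and $\sum_iN_i=N$. For an $N\times N$ matrix $\mM$, we write $\mM_i$ for its $i$th diagonal block, of size $N_i$.

Inverting $\mH$ gives the equivalent output $\Xv+\Zv_\mD$, with $\mD=\sigma^2(\mH^T\mH)^{-1}$. The capacity and the volume bound are
\begin{align}
C(\mD)&=\max_{P_\Xv:\,\Xv\in\sX}h(\Xv+\Zv_\mD)-\tfrac12\log\det(2\pi e\mD),\\
\CV(\mD)&=\log\Vol(\sX)-\tfrac12\log\det(2\pi e\mD).
\end{align}
Let $\Uv$ be uniform on $\sX$. The excess of the capacity, and the excess of the rate achieved by $\Uv$, are
\begin{equation}
G(\mD)=C(\mD)-\CV(\mD),\qquad F(\mD)=h(\Uv+\Zv_\mD)-h(\Uv).
\end{equation}
Clearly $0\le F\le G$. We write $C_i$, $G_i$, and $F_i$ for the same functions of the sub-region $\sX_i$.

The sub-channel bound~\cite[Theorem~1]{Favano} follows from the subadditivity of entropy. It reads
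\begin{equation}\label{eq:C1}
C(\mD)\le\UB_1(\mD)=\sum_{i=1}^KC_i(\mD_i)+\frac12\log\frac{\prod_i\det\mD_i}{\det\mD}
=\CV(\mD)+\sum_{i=1}^KG_i(\mD_i).
\end{equation}
Let $P=\sum_i\max_{\mathbf x\in\sX_i}\|\mathbf x\|^2$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\mD$. The water-filling bound~\cite[Theorem~2]{Favano} is
\begin{equation}
\UB_2(\mD)=\frac12\sum_{j=1}^N\log\frac{w}{\min(\lambda_j,w)},\qquad\text{where }\sum_{j=1}^N(w-\lambda_j)^+=P .
\end{equation}

\section{Main Results}\label{S:main}

We first define the enhanced bound. We then analyze its analogue for uniform inputs, and finally compare uniform and optimal inputs.

\subsection{The Enhanced Bound}

\begin{theorem}\label{thm:bound}
Let $\UB_3(\mD)=\inf_{0\prec\mM\preceq\mD}\UB_1(\mM)$. Then
\begin{equation}
C(\mD)\le\UB_3(\mD)\le\min\{\UB_1(\mD),\UB_2(\mD)\}.
\end{equation}
\end{theorem}

\begin{proof}
If $\mM\preceq\mD$, data processing and~\eqref{eq:C1} give $C(\mD)\le C(\mM)\le\UB_1(\mM)$. The choice $\mM=\mD$ gives $\UB_3\le\UB_1$.

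Now let $\mM$ have the eigenvectors of $\mD$ and the eigenvalues $\min(\lambda_j,w)$, so that $P+\tr\mM=Nw$. The Gaussian maximum-entropy bound and the concavity of the logarithm give $\sum_ih(\Xv_i+\Zv_{\mM_i})\le\frac N2\log(2\pi ew)$ for all inputs $\Xv_i\in\sX_i$. Hence $\UB_1(\mM)\le\frac12\log(w^N/\det\mM)=\UB_2(\mD)$.
\end{proof}

By~\eqref{eq:C1}, the excess predicted by the enhanced bound is
\begin{equation}\label{eq:Gbar}
\overline G(\mD)=\UB_3(\mD)-\CV(\mD)=\inf_{0\prec\mM\preceq\mD}\left\{\sum_{i=1}^KG_i(\mM_i)+\frac12\log\frac{\det\mD}{\det\mM}\right\}.
\end{equation}

\begin{remark}
In~\eqref{eq:C1}, one very noisy direction is charged to every sub-channel that it meets. In~\eqref{eq:Gbar}, most of that noise can be removed and charged only once, through the determinant.
\end{remark}

\subsection{Uniform Inputs}

Let $p_\mD$ be the density of $\Uv+\Zv_\mD$. Define the random matrix $\mA(\mD)=-(\nabla^2\log p_\mD)(\Uv+\Zv_\mD)$ and the Fisher information matrix $\mJ(\mD)=\E\mA(\mD)$. For symmetric $\Delta$, the following identities hold~\cite[Secs.~II--III]{PP}:
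\begin{gather}
\mA(\mD)=\mD^{-1}-\mD^{-1}\Cov(\Uv\mid\Uv+\Zv_\mD)\,\mD^{-1},\label{eq:hess}\\
\frac{d}{dt}F(\mD+t\Delta)\Big|_{t=0}=\frac12\tr[\mJ(\mD)\Delta],\qquad
\frac{d}{dt}\mJ(\mD+t\Delta)\Big|_{t=0}=-\E[\mA(\mD)\Delta\mA(\mD)].\label{eq:der}
\end{gather}
They do not require $\Uv$ to be uniform. We also use the integrated de Bruijn identity
\begin{equation}\label{eq:debruijn}
F(\mD)=\frac12\int_0^1\tr[\mD\,\mJ(s\mD)]\,ds .
\end{equation}

The next lemma collects consequences of log-concavity. Part~(c) is an entropic analogue of the (B) inequality of~\cite{CFM}, and part~(d) is the bound of Brascamp and Lieb on the Hessian of a marginal~\cite{BL}.

\begin{lemma}\label{lem:calc}
Let $\mD,\mM,\mS\succ0$.
\begin{enumerate}
\item[(a)] $0\preceq\mA(\mD)\preceq\mD^{-1}$.
\item[(b)] $F$ is concave, $\mJ$ is nonincreasing, and $s\mapsto s\mJ(s\mD)$ is nondecreasing.
\item[(c)] If $\mL=\log(\mM^{-1/2}\mD\mM^{-1/2})$, then $F(\mD)\ge F(\mM)+\frac12\tr[\mM^{1/2}\mJ(\mM)\mM^{1/2}\mL]$.
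\item[(d)] If $\mB=\mM^{1/2}\mA(\mS)\mM^{1/2}$, then $\mM^{1/2}\mJ(\mS+\mM)\mM^{1/2}\succeq\E[\mB(\mI+\mB)^{-1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density $p_\mD$ is log-concave by Pr\'ekopa's theorem. The upper bound follows from~\eqref{eq:hess}.

(b) By~\eqref{eq:der}, the second derivative of $F$ along $\Delta$ is $-\frac12\E\tr[(\mA^{1/2}\Delta\mA^{1/2})^2]\le0$, and $\mJ$ is nonincreasing. With $\mA=\mA(s\mD)$, the derivative of $s\mJ(s\mD)$ is $\E[\mA-\mA(s\mD)\mA]$, which is positive semidefinite by~(a).

(c) Put $\mR_t=\mM^{1/2}e^{t\mL/2}$ and $\mD(t)=\mR_t\mR_t^T$, so that $\mD(0)=\mM$ and $\mD(1)=\mD$. We have $\mD'(t)=\mR_t\mL\mR_t^T$ and $\mD''(t)=\mR_t\mL^2\mR_t^T$. By~(a), the matrix $\mathsf Q=\mR_t^T\mA(\mD(t))\mR_t$ satisfies $0\preceq\mathsf Q\preceq\mI$. Hence~\eqref{eq:der} gives
\begin{equation*}
\frac{d^2}{dt^2}F(\mD(t))=\frac12\E\tr[\mathsf Q\mL(\mI-\mathsf Q)\mL]\ge0 .
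\end{equation*}
The claim is the tangent inequality at $t=0$.

(d) The Brascamp--Lieb inequality~\cite[Theorem~4.1]{BL} implies that $\Cov(\Vv)\preceq\E[(\nabla^2\phi(\Vv))^{-1}]$ whenever $\Vv$ has density proportional to $e^{-\phi}$ with $\nabla^2\phi\succ0$. Apply it to $\Vv=\Uv+\Zv_\mS$ conditioned on $\Vv+\Zv_\mM$, with independent noises. Here $\nabla^2\phi(\Vv)=\mA(\mS)+\mM^{-1}$, so
\begin{equation*}
\E\Cov(\Vv\mid\Vv+\Zv_\mM)\preceq\mM^{1/2}\,\E[(\mI+\mB)^{-1}]\,\mM^{1/2}.
\end{equation*}
Now use~\eqref{eq:hess} with input $\Vv$ and noise covariance $\mM$.
\end{proof}

We can now reverse subadditivity.

\begin{lemma}\label{lem:tensor}
For every $b>0$ and $\mD\succ0$,
\begin{equation}\label{eq:tensor}
\min_{0\prec\mM\preceq\mD}\left\{\sum_{i=1}^KF_i(b\mM_i)+\frac12\log\frac{\det\mD}{\det\mM}\right\}\le(b+2)F(\mD).
\end{equation}
\end{lemma}

\begin{proof}
The objective is continuous and tends to infinity as $\det\mM\to0$, so it has a minimizer $\mM$. Set
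\begin{equation*}
\mS=b\diag(\mM_1,\dots,\mM_K),\qquad\mT=b\,\mM^{1/2}\mJ(\mS)\mM^{1/2},\qquad\mL=\log(\mM^{-1/2}\mD\mM^{-1/2})\succeq0 .
\end{equation*}
For every $s>0$, the $K$ blocks of $\Uv+\Zv_{s\mS}$ are independent. Thus $F(\mS)=\sum_iF_i(b\mM_i)$, and $\mA(s\mS)$ is block diagonal with independent blocks.

\emph{Step 1: optimality conditions.} The derivative of the objective along $\Delta$ is $\frac12\tr[(b\mJ(\mS)-\mM^{-1})\Delta]$. Every direction $\Delta\preceq0$ is feasible. The curve $\mM^{1/2}e^{t\mL}\mM^{1/2}$ is feasible for all $t\le1$, so the derivative along it vanishes at $t=0$. These two facts give
\begin{equation}\label{eq:kkt}
\mT\preceq\mI,\qquad\tr(\mT\mL)=\tr\mL=\log\frac{\det\mD}{\det\mM}.
\end{equation}

\emph{Step 2: comparison of Fisher information.} Fix $s\in(0,1]$ and write $\mA=\mA(s\mS)$. Let $\mathsf E_i$ be the $N\times N_i$ matrix that embeds the $i$th block. Then
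\begin{equation*}
\mB=s\mM^{1/2}\mA\mM^{1/2}=\sum_{i=1}^K\mB^{(i)},\qquad\mB^{(i)}=s\mM^{1/2}\mathsf E_i\mA_i\mathsf E_i^T\mM^{1/2},
\end{equation*}
is a sum of independent positive semidefinite matrices. Lemma~\ref{lem:calc}(a) gives $\mA_i\preceq(sb\mM_i)^{-1}$. Since $\mM^{1/2}\mathsf E_i\mM_i^{-1}\mathsf E_i^T\mM^{1/2}$ is an orthogonal projection, we get $\mB^{(i)}\preceq\mI/b$. Lemma~\ref{lem:calc}(b) and~\eqref{eq:kkt} give $\E\mB\preceq\mT/b\preceq\mI/b$. By independence,
\begin{equation*}
\E[\mB^2]\preceq\sum_i\E[(\mB^{(i)})^2]+(\E\mB)^2\preceq\frac2b\,\E\mB .
\end{equation*}
For $x\ge0$ and real $\alpha$ we have $\frac x{1+x}\ge2\alpha x-\alpha^2(x+x^2)$, because the difference is $\frac x{1+x}(1-\alpha(1+x))^2$. Taking $\alpha=b/(b+2)$ yields
\begin{equation*}
\E[\mB(\mI+\mB)^{-1}]\succeq\big(2\alpha-\alpha^2(1+2/b)\big)\E\mB=\alpha\,\E\mB .
\end{equation*}
Lemma~\ref{lem:calc}(b) and Lemma~\ref{lem:calc}(d), applied to $s\mS$ and $s\mM$, now give
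\begin{equation}\label{eq:fisher}
\mJ(s\mM)\succeq\mJ(s\mS+s\mM)\succeq\frac b{b+2}\,\mJ(s\mS),\qquad0<s\le1 .
\end{equation}

\emph{Step 3: integration.} Since $\mJ(s\mS)$ is block diagonal, $b\tr[\mM\mJ(s\mS)]=\tr[\mS\mJ(s\mS)]$. Hence~\eqref{eq:debruijn} and~\eqref{eq:fisher} imply $F(\mM)\ge F(\mS)/(b+2)$. Moreover, Lemma~\ref{lem:calc}(c), \eqref{eq:fisher} at $s=1$, and~\eqref{eq:kkt} imply
\begin{equation*}
F(\mD)-F(\mM)\ge\frac{\tr(\mT\mL)}{2(b+2)}=\frac1{2(b+2)}\log\frac{\det\mD}{\det\mM}.
\end{equation*}
Adding the two inequalities proves~\eqref{eq:tensor}.
\end{proof}

\begin{remark}
The proof applies to any $\Uv$ whose blocks are independent and have log-concave densities with bounded support. For $b=1$, the minimum in~\eqref{eq:tensor} is at least $F(\mD)$, by data processing and subadditivity. It therefore gives the entropy gain $h(\Uv+\Zv_\mD)-h(\Uv)$ of every such vector within a factor of $3$.
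\end{remark}

\subsection{Optimal Inputs}

The next lemma does not use the product structure. Its first step extends McKellips' output density~\cite{McKellips,TKB} by means of Hadwiger's integral for the Wills functional~\cite{Hadwiger}, which is also used in~\cite{Mourtada}. The application of Stein's identity to a convex projection follows~\cite{MW}.

\begin{lemma}\label{lem:unif}
For every convex body $\sX\subset\mathbb R^N$ and every $\mD\succ0$, we have $G(\mD)\le F(e^3\mD)$.
\end{lemma}

\begin{proof}
After a linear change of variables we may assume $\mD=\mI$. Put $b=e^3$, and let $V_j$ be the $j$th intrinsic volume of $\sX$; see~\cite{Schneider}.

\emph{Step 1: an output density.} We claim that every input $\Xv\in\sX$ satisfies
\begin{equation}\label{eq:wills}
h(\Xv+\Zv_\mI)\le\log\Omega,\qquad\Omega=\sum_{k=0}^N(2\pi e)^{k/2}V_{N-k}.
\end{equation}
By outer approximation and the continuity of intrinsic volumes, it suffices to treat a polytope. Let $\mathbf x^*(\yv)$ be the point of $\sX$ nearest to $\yv$, and let $\rv(\yv)=\yv-\mathbf x^*(\yv)$. Let $\nu(\yv)$ be the codimension of the face whose relative interior contains $\mathbf x^*(\yv)$. The map $\rv$ is Lipschitz, and its divergence equals $\nu$ almost everywhere.

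The number $V_{N-k}$ is the sum, over faces of codimension $k$, of the face volume times the external angle. Hence $\int_{\{\nu=k\}}e^{-\|\rv\|^2/2}d\yv=(2\pi)^{k/2}V_{N-k}$, and $q=\Omega^{-1}e^{(\nu-\|\rv\|^2)/2}$ is a probability density. For $\Vv=\Xv+\Zv_\mI$, Stein's identity gives
\begin{equation*}
\E\nu(\Vv)=\E\langle\Zv_\mI,\rv(\Vv)\rangle=\E\|\rv(\Vv)\|^2+\E\langle\mathbf x^*(\Vv)-\Xv,\rv(\Vv)\rangle\ge\E\|\rv(\Vv)\|^2,
\end{equation*}
where the inequality uses convexity and $\Xv\in\sX$. Thus $h(\Vv)\le-\E\log q(\Vv)\le\log\Omega$.

\emph{Step 2: volume and entropy of a projection.} Let $\mP$ be an orthogonal projection of rank $N-k$, with $1\le k\le N$. We claim that
\begin{equation}\label{eq:proj}
\log\Vol_{N-k}(\mP\sX)\le h(\mP\Uv)+k .
\end{equation}
This is trivial for $k=N$, with the conventions $\Vol_0=1$ and $h=0$ in dimension zero. For $k<N$, the Brunn--Minkowski inequality shows that the density of $\mP\Uv$ is proportional to $g^k$, where $g$ is concave on $\mP\sX$ and positive in its interior. Let $\Uv'$ be uniform on $\mP\sX$, and put $\eta(p)=\log\E[g(\Uv')^p]$. Direct computation gives
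\begin{equation*}
\log\Vol_{N-k}(\mP\sX)-h(\mP\Uv)=k\eta'(k)-\eta(k).
\end{equation*}
Borell's theorem~\cite{Borell} states that $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}m(t)\,dt$ is log-concave on $(0,\infty)$ if $m$ is log-concave and integrable. We apply it to $m(t)=\Pr\{g(\Uv')>t\}$, which is log-concave by Pr\'ekopa's theorem. It follows that $\eta(p)-\log\Gamma(p+1)$ is concave. This function tends to $0$ as $p\to0$, so its tangent at $p=k$ gives
\begin{equation*}
k\eta'(k)-\eta(k)\le k\frac{\Gamma'(k+1)}{\Gamma(k+1)}-\log k!\le\log\frac{(k+1)^k}{k!}=\sum_{j=1}^kj\log\Big(1+\frac1j\Big)\le k .
\end{equation*}

\emph{Step 3: random noise of low rank.} Let $\mW$ be an $N\times k$ matrix of independent standard Gaussians, and let $\mP$ project onto the orthogonal complement of its columns. Then $\mP$ is uniformly distributed and independent of $\mW^T\mW$. Kubota's formula and the Gram--Schmidt decomposition of $\mW$ give, respectively,
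\begin{equation*}
V_{N-k}=\binom Nk\frac{\kappa_N}{\kappa_k\kappa_{N-k}}\E\Vol_{N-k}(\mP\sX),\qquad
\E\sqrt{\det(\mW^T\mW)}=\prod_{j=N-k+1}^N\frac{j\kappa_j}{\sqrt{2\pi}\,\kappa_{j-1}} .
\end{equation*}
Therefore
\begin{equation}\label{eq:kubota}
V_{N-k}=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\Big[\sqrt{\det(\mW^T\mW)}\,\Vol_{N-k}(\mP\sX)\Big].
\end{equation}
Put $a=b/(k+1)$ and $\mJ=\mJ(b\mI)$. For each fixed $\mW$ of rank $k$,
\begin{equation}\label{eq:lowrank}
h(\mP\Uv)+\tfrac12\log\det(2\pi ea\mW^T\mW)\le h(\Uv+\Zv_{a\mW\mW^T})\le\log V_N+F(b\mI)+\tfrac12\tr[\mJ(a\mW\mW^T-b\mI)].
\end{equation}
For the first inequality, apply the chain rule starting from $\mP\Uv$, which the noise does not affect, and condition the remaining component on $\Uv$. For the second, add independent noise of covariance $\varepsilon\mI$, use the tangent of the concave function $F$ at $b\mI$, and let $\varepsilon\to0$.

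By Lemma~\ref{lem:calc}(a), the eigenvalues $x$ of $a\mJ$ lie in $[0,1/(k+1)]$, where $-k\log(1-x)\le(k+1)x$. Hence
\begin{equation*}
\E\exp\big(\tfrac a2\tr[\mJ\mW\mW^T]\big)=\det(\mI-a\mJ)^{-k/2}\le\exp\big(\tfrac b2\tr\mJ\big).
\end{equation*}
Inserting~\eqref{eq:proj} and~\eqref{eq:lowrank} into~\eqref{eq:kubota}, we obtain
\begin{equation*}
\frac{(2\pi e)^{k/2}V_{N-k}}{V_N\,e^{F(b\mI)}}\le\frac{(2\pi)^{k/2}e^k}{k!\,\kappa_k\,a^{k/2}}
=\frac{\sqrt\pi}{\Gamma(\frac{k+1}2)}\Big(\frac{k+1}{2e}\Big)^{k/2}\le\sqrt{\frac e2}<2 .
\end{equation*}
Here we used the duplication formula and Stirling's bound $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$. Summing over $k$ in~\eqref{eq:wills} gives
\begin{equation}\label{eq:almost}
G(\mI)\le F(b\mI)+\log(2N+1).
\end{equation}

\emph{Step 4: Cartesian powers.} Apply~\eqref{eq:almost} to the convex body $\sX^\ell\subset\mathbb R^{\ell N}$. Independent optimal inputs show that its excess is at least $\ell G(\mI)$, while its uniform input gives exactly $\ell F(b\mI)$. Thus $\ell G(\mI)\le\ell F(b\mI)+\log(2\ell N+1)$. Divide by $\ell$ and let $\ell\to\infty$.
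\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
For all convex bodies $\sX_1,\dots,\sX_K$ and every $\mD\succ0$,
\begin{equation}
F(\mD)\le G(\mD)\le\overline G(\mD)\le(e^3+2)F(\mD).
\end{equation}
In particular,
\begin{equation}
\CV+\frac{\UB_3-\CV}{e^3+2}\le C\le\UB_3,
\end{equation}
and the lower bound is achievable with independent uniform inputs.
\end{theorem}

\begin{proof}
The inequality $G\le\overline G$ is Theorem~\ref{thm:bound}. In~\eqref{eq:Gbar}, Lemma~\ref{lem:unif} gives $G_i(\mM_i)\le F_i(e^3\mM_i)$. Now apply Lemma~\ref{lem:tensor} with $b=e^3$.
\end{proof}

\section{Per-Amplifier Norm Constraints}\label{S:norm}

Suppose that each amplifier limits the norm of its signal. By rescaling the columns of $\mH$, we may take $\sX_i$ to be the centered ball of radius $\sqrt{N_i}$. For $p_1,\dots,p_K>0$, let $\Lambda$ be block diagonal with blocks $(1+1/p_i)\mI_{N_i}$.

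\begin{theorem}\label{thm:balls}
For these constraints and every $\mD\succ0$,
\begin{equation}\label{eq:Phi}
G(\mD)\asymp\Phi(\mD),\qquad\Phi(\mD)=\inf_{p_1,\dots,p_K>0}\left\{\sum_{i=1}^Kp_i+\log\det(\mI+\Lambda\mD)\right\}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for $\mM_i\succ0$ and $u_i=\tr\mM_i$,
\begin{equation}\label{eq:ball}
\min(1,\sqrt{u_i})\lesssim G_i(\mM_i)\lesssim\sqrt{u_i}+u_i .
\end{equation}
Write $m=N_i$. By Lemma~\ref{lem:unif}, and by the concavity and rotation invariance of $F_i$, we have $G_i(\mM_i)\le F_i(e^3u_i\mI/m)$. The ball of radius $\sqrt m$ satisfies $V_{m-k}/V_m=\binom mk/(\kappa_km^{k/2})\le m^{k/2}/(k!\kappa_k)$. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^2$, so that $\E\chi^k=(2\pi)^{k/2}/\kappa_k$. After rescaling, \eqref{eq:wills} and Gaussian concentration give
\begin{equation*}
G_i(\mM_i)\le\log\sum_{k\ge0}\frac{(2\pi e^4u_i)^{k/2}}{k!\,\kappa_k}=\log\E e^{e^2\sqrt{u_i}\,\chi}\le e^2\sqrt{\frac{\pi u_i}2}+\frac{e^4u_i}2 .
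\end{equation*}

For the lower bound, let $\Uv_i$ be uniform on $\sX_i$ and put $\Zv=\Zv_{\mM_i}$. The entropy of a density $f$ is at least $-\log\int f^2$, so
\begin{equation*}
F_i(\mM_i)\ge-\log\Pr\{\Uv_i+\sqrt2\Zv\in\sX_i\}\ge\Pr\{\Uv_i+\sqrt2\Zv\notin\sX_i\}=\E\min\Big(1,\frac{\sqrt2\|\Zv\|}{L}\Big).
\end{equation*}
Here $L$ is the length of the chord through $\Uv_i$ parallel to $\Zv$. Since $\Cov(\Uv_i)\preceq\mI$, we have $\E[L^2\mid\Zv]\le12$, and so $\Pr\{L\le5\mid\Zv\}\ge1/2$. Since $\E\|\Zv\|^4\le3u_i^2$, the Paley--Zygmund inequality gives $\Pr\{\|\Zv\|^2\ge u_i/2\}\ge1/12$. Thus $F_i(\mM_i)\ge\frac1{24}\min(1,\sqrt{u_i}/5)$, which completes~\eqref{eq:ball}.

To prove $G\lesssim\Phi$, fix the $p_i$ and take $\mM=(\mD^{-1}+\Lambda)^{-1}$ in~\eqref{eq:Gbar}. Then $\det\mD/\det\mM=\det(\mI+\Lambda\mD)$. The inequalities $\sqrt u\le p+u/p$ and $x/(1+x)\le\log(1+x)$ give
\begin{equation*}
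\sum_i(\sqrt{u_i}+u_i)\le\sum_ip_i+\tr(\Lambda\mM)\le\sum_ip_i+\log\det(\mI+\Lambda\mD).
\end{equation*}
The claim follows from~\eqref{eq:ball} and $G\le\overline G$.

To prove $\Phi\lesssim G$, fix $0\prec\mM\preceq\mD$ and take $p_i=\min(1,\sqrt{u_i})$. Then $\Lambda\preceq2\mI+\Lambda'$, where $\Lambda'$ has blocks $p_i^{-1}\mI_{N_i}$ if $u_i<1$ and zero otherwise. Using $\mD^{-1}\preceq\mM^{-1}$ and then the concavity of $\log\det$, we get
\begin{align*}
\log\det(\mI+\Lambda\mD)-\log\frac{\det\mD}{\det\mM}&\le\log\det(\mI+\Lambda\mM)\\
&\le\log\det(\mI+2\mM)+\tr(\Lambda'\mM)\le2\log\det(\mI+\mD)+\sum_ip_i .
\end{align*}
The Cram\'er--Rao inequality gives $\mJ(s\mD)\succeq(\mI+s\mD)^{-1}$, so $\log\det(\mI+\mD)\le2F(\mD)$ by~\eqref{eq:debruijn}. Together with~\eqref{eq:ball}, this shows that
\begin{equation*}
\Phi(\mD)\lesssim\sum_iG_i(\mM_i)+\frac12\log\frac{\det\mD}{\det\mM}+F(\mD).
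\end{equation*}
Take the infimum over $\mM$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Expanding in principal minors shows that $\det(\mI+\Lambda\mD)$ is a polynomial in the $1/p_i$ with nonnegative coefficients. The program~\eqref{eq:Phi} is therefore convex in the variables $\log p_i$.
\end{remark}

\subsection{Rayleigh Fading}

Consider $n$ complex transmit antennas and $n$ complex receive antennas. The matrix $\Hc$ has independent $\mathcal{CN}(0,1/n)$ entries, and the noise is $\mathcal{CN}(\mathbf 0,2\sigma^2\mI)$. Each of the $K$ amplifiers feeds $d=n/K$ antennas and limits their squared norm to $2d$. Thus $\rho=1/\sigma^2$ is the mean SNR per receive antenna for a fixed input at full power. Separating real and imaginary parts gives the model above, with $N=2n$ and $N_i=2d$. We compute the capacity for each realization of $\Hc$ and then average.

\begin{theorem}\label{thm:rayleigh}
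For all $n=Kd$ and $1\le\rho\le Kn^2$,
\begin{equation}
\frac1n\,\E[C-\CV]\asymp\rho^{-1/2}+(d\rho)^{-1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=(d\rho)^{-1/3}$, so that $1/n\le\tau\le1$. By Theorem~\ref{thm:balls}, it suffices to prove $\E\Phi\asymp n(\sigma+\tau)$. In complex notation, the log-determinant in~\eqref{eq:Phi} is $2\log\det(\mI+\widetilde\Lambda\widetilde\mD)$, where $\widetilde\mD=\sigma^2(\Hc^*\Hc)^{-1}$ and $\widetilde\Lambda$ has blocks $(1+1/p_i)\mI_d$.

For $t>0$, let $\mR(t)=(\Hc^*\Hc+t^2\mI)^{-1}$. Gaussian integration by parts gives
\begin{equation*}
n\ge\E\tr(\Hc\mR\Hc^*)=\frac1n\E\big[\big(n-\tr(\Hc\mR\Hc^*)\big)\tr\mR\big]=\frac{t^2}n\E[(\tr\mR)^2].
\end{equation*}
Consequently,
\begin{equation}\label{eq:res}
\E\tr\mR(t)\le n/t .
\end{equation}

\emph{Upper bound.} By~\eqref{eq:res}, for every $a>0$,
\begin{equation*}
\E\log\det\big(\mI+a^2(\Hc^*\Hc)^{-1}\big)=\int_0^a2t\,\E\tr\mR(t)\,dt\le2na .
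\end{equation*}
Taking all $p_i=d\tau$ gives $\E\Phi\le n\tau+4n\sigma\sqrt{1+1/(d\tau)}\le4n\sigma+5n\tau$.

\emph{Lower bound.} Let $1/n\le t\le1$ and $\mT=t^2\mR(t)$, so that $0\prec\mT\preceq\mI$. Let $\mathbf h_j$ be the $j$th column of $\Hc$, and let $\Hc_{-j}$ consist of the other columns. The Schur complement formula gives
\begin{equation*}
1/\mT_{jj}=1+\mathbf h_j^*(\Hc_{-j}\Hc_{-j}^*+t^2\mI)^{-1}\mathbf h_j .
\end{equation*}
By rank-one interlacing, the inverse on the right has trace at most $\tr\mR(t)+t^{-2}$. It is independent of $\mathbf h_j$, so~\eqref{eq:res} yields
\begin{equation}\label{eq:Tjj}
\E[1/\mT_{jj}]\le1+\frac1t+\frac1{nt^2}\le\frac3t .
\end{equation}

Take $t=\tau$, and put $\delta=\sigma^2/\tau^2=d\tau$. Then $\widetilde\mD\succeq\delta\mT$. Let $\theta_i$ be the sum of $\mT_{jj}$ over the antennas of amplifier $i$. The operator Jensen inequality for the logarithm gives
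\begin{align*}
\log\det(\mI+\widetilde\Lambda\widetilde\mD)&\ge\log\det\big(\mI-\mT+\mT^{1/2}(\mI+\delta\widetilde\Lambda)\mT^{1/2}\big)\\
&\ge\tr[\mT\log(\mI+\delta\widetilde\Lambda)]\ge\sum_i\theta_i\log(1+\delta/p_i).
\end{align*}
Separating the cases $p\le\delta$ and $p>\delta$ shows that $p+\theta\log(1+\delta/p)\ge(\log2)\min(\theta,\sqrt{\delta\theta})$. Hence
\begin{equation*}
\Phi\ge(\log2)\sum_i\Big(\frac1{\theta_i}+\frac1{\sqrt{\delta\theta_i}}\Big)^{-1}.
\end{equation*}
The arithmetic--harmonic mean inequality and~\eqref{eq:Tjj} give $\E[1/\theta_i]\le3/\delta$. Jensen's inequality then gives $\E\Phi\ge K\delta\log2/(3+\sqrt3)\gtrsim n\tau$.

It remains to show $\E\Phi\gtrsim n\sigma$. If $\sigma<1/n$, then $\sigma<\tau$ and we are done. Otherwise take $t=\sigma$, for which $\mT=\widetilde\mD(\mI+\widetilde\mD)^{-1}$. Then $\Phi\ge\log\det(\mI+\widetilde\mD)\ge\tr\mT$, and $\E\tr\mT\ge n\sigma/3$ by~\eqref{eq:Tjj}.
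\end{proof}

\begin{remark}
The term $\rho^{-1/2}$ also appears for Gaussian inputs in large square systems, as follows from the formula of~\cite{VS}. The term $(d\rho)^{-1/3}$ is due to the peak constraints, and it dominates once $\rho>d^2$. The mean total excess is of order one at $\rho=Kn^2$, and it is unbounded when $\rho\ge1$ and $\rho/(Kn^2)\to0$. For the volume bound to be accurate to a constant number of nats, the SNR must thus be of order $n^2$ with a single amplifier and of order $n^3$ with one amplifier per antenna.
\end{remark}

\begin{remark}
The enhancement cannot be omitted from Theorem~\ref{thm:main}. Take $d=1$ and $\rho=n$. Equal power allocation shows that $\UB_2-\CV\ge n$. Each diagonal entry of $\widetilde\mD$ is the reciprocal of a unit exponential variable, so~\eqref{eq:C1} and~\eqref{eq:ball} give
\begin{equation*}
\E\big[\min(\UB_1,\UB_2)-\CV\big]\gtrsim\sum_{j=1}^n\E\min\big(1,\widetilde\mD_{jj}^{1/2}\big)\gtrsim n .
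\end{equation*}
In contrast, $\E[\UB_3-\CV]\asymp\E[C-\CV]\asymp n^{2/3}$ by Theorems~\ref{thm:main} and~\ref{thm:rayleigh}.
\end{remark}

\section{Conclusion}\label{S:end}

We have minimized the sub-channel capacity bound over all less noisy channels. For every square full-rank Gaussian channel with a product of convex constraints, the resulting bound gives the excess of the capacity over the volume bound within a factor of $e^3+2$. For norm constraints, the order of the excess is given by a convex program with one variable per amplifier. For square Rayleigh channels with $d$ antennas per amplifier, the mean excess per antenna is of order $(d\,\mathrm{SNR})^{-1/3}$ when $d^2\le\mathrm{SNR}\le Kn^2$. The best universal factor and the exact constant in this law remain open.

\end{document}
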